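# Nested Newton-Fourier Intervals and Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of Milaszewicz's theorem that accurate functional elimination strictly improves every Newton-Fourier iterate, and any prescribed finite number of discrete iterates when the difference steps are small enough. The Jacobian is assumed to be an isotone, irreducible, nonsingular M-matrix, and the original nondegeneracy conditions are kept. The inequalities are obtained by applying one comparison lemma twice.

**Keywords**—Nonlinear systems, M-matrices, Newton-Fourier iterations, Functional elimination.

## 1. INTRODUCTION

Nonlinear systems whose Jacobian is an isotone M-matrix are common in the numerical treatment of semilinear boundary value problems. From suitable starting points, their Newton iterates decrease to a root and the companion Fourier iterates increase to it [1]. Milaszewicz and Abdel Masih showed that both bounds are at least as good if an unknown is first eliminated through the equation that has its index, a procedure called accurate functional elimination [2]. Under irreducibility and nondegeneracy assumptions, Milaszewicz then obtained strict inequalities in every coordinate and at every step, and carried them over to finitely many discrete iterates with small difference steps [3, Theorem 3.12]. His proof uses the fact that the reduced system inherits the hypotheses of the monotone Newton theorem. It then sharpens the comparison argument of [2], and shows separately that the iterations never reach the root.

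This note proves the whole of that theorem more directly. The root is regarded as a degenerate interval which the Newton-Fourier step leaves fixed. The root, the reduced enclosure and the original enclosure are then three nested intervals for the *original* system. That the reduced iterates never reach the root, and that the original iterates never catch up with the reduced ones, become two instances of the same lemma. The lemma is proved in Section 2 and the theorem in Section 3. An example in Section 4 shows that one implication used in [3] fails in general; the present proof does not need it.

## 2. A COMPARISON LEMMA FOR NESTED INTERVALS

Inequalities between vectors or matrices are entrywise, and $a<b$ means strict inequality in every entry. We write $\langle a,b\rangle:=\{z: a\le z\le b\}$.

Let $D\subset\mathbb R^n$ be open, $n\ge2$, and let $F=(f_i):D\to\mathbb R^n$ be continuously differentiable. The following hypotheses are in force throughout.

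- $x^0\le y^0$, $I^0:=\langle x^0,y^0\rangle\subset D$ and $Fx^0\le0\le Fy^0$.
- $F'$ is isotone on $I^0$; i.e., $a\le b$ implies $F'(a)\le F'(b)$.
- For $z\in I^0$, $F'(z)$ is a nonsingular M-matrix; i.e., its off-diagonal entries are nonpositive and its inverse is nonnegative.
- $F'(y^0)$ is irreducible.

As in [3], $y^*$ denotes the zero of $F$ in $I^0$ provided by the monotone Newton theorem [1, Section 13.3]. Nothing but its existence is taken from that theorem.

Recall that a nonsingular M-matrix has a positive diagonal, and a positive inverse if it is irreducible [4, Chapter 6]. A negative entry of $F'(y^0)$ stays negative in $F'(z)\le F'(y^0)$, so that
$$F'(z)^{-1}>0,\qquad z\in I^0. \tag{2.1}$$
For $a\le b$ in $I^0$, the matrix $S(a,b):=\int_0^1F'(a+t(b-a))\,dt$ satisfies
$$Fb-Fa=S(a,b)(b-a),\qquad F'(a)\le S(a,b)\le F'(b). \tag{2.2}$$
Since $F'$ is continuous and isotone, $S(a,b)\ne F'(b)$ whenever $F'(a)\ne F'(b)$.

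An interval $I=\langle x,y\rangle\subset I^0$ will be called a *bracket* if $y^*\in I$ and $Fx\le0\le Fy$. It is *proper* if neither endpoint equals $y^*$. The Newton-Fourier (N-F) step is
$$NI:=\langle x^+,y^+\rangle,\qquad x^+:=x-F'(y)^{-1}Fx,\qquad y^+:=y-F'(y)^{-1}Fy. \tag{2.3}$$
Clearly $x\le x^+$ and $y^+\le y$. Note that $\{y^*\}$ is a bracket and that $N\{y^*\}=\{y^*\}$.

**LEMMA 2.1.** *If $z\ne y^*$ is an endpoint of a bracket, then $Fz\neq0$, and $z$ differs from $y^*$ in every coordinate.*

PROOF. Let $a\le b$ be the points $z$ and $y^*$ in increasing order, and let $r:=Fb-Fa\ge0$. By (2.1) and (2.2),
$$F'(b)^{-1}r\le b-a\le F'(a)^{-1}r.$$
The second inequality gives $r\ne0$, and then the first gives $b-a>0$. ∎

**LEMMA 2.2.** *Let $R=\langle u,v\rangle\subset I=\langle x,y\rangle$ be brackets.*

(i) *$NR\subset NI$, and both are brackets.*

(ii) *If $I$ is proper and $F'(v)\ne F'(y)$, then $NR\subset\operatorname{int}NI$.*

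PROOF. Write $NR=\langle u^+,v^+\rangle$, $A:=F'(y)$ and $S:=S(v,y)$. Since $S(x,u)\le F'(v)\le S$,
$$\begin{aligned}
A(y-y^+)&=Fy=S(y-v)+F'(v)(v-v^+)\le S(y-v^+),\\
A(x^+-x)&=-Fx=S(x,u)(u-x)+F'(v)(u^+-u)\le S(u^+-x).
\end{aligned}$$
Rearranging, and using $S\le A$, we obtain
$$\begin{aligned}
A(y^+-v^+)&\ge(A-S)(y-v^+)\ge0,\\
A(u^+-x^+)&\ge(A-S)(u^+-x)\ge0.
\end{aligned} \tag{2.4}$$

(i) Multiplication by $A^{-1}$ gives $x^+\le u^+$ and $v^+\le y^+$. The case $R=\{y^*\}$ shows that $x\le x^+\le y^*\le y^+\le y$, and then (2.2) yields
$$Fx^+\le Fx+A(x^+-x)=0=Fy-A(y-y^+)\le Fy^+.$$
Thus $N$ maps brackets to brackets.

(ii) By Lemma 2.1, $Fx\ne0\ne Fy$. Hence (i) and (2.1) give $y-v^+\ge y-y^+>0$ and $u^+-x\ge x^+-x>0$. As $A-S$ is nonnegative and nonzero, neither middle term in (2.4) is the zero vector. Multiplication by $A^{-1}>0$ now gives $x^+<u^+$ and $v^+<y^+$. ∎

**REMARK 2.3.** Monotone dependence on the starting point is not a new idea. Comparison theorems for N-F iterations are the subject of [5]; see also [6] for Brown's method and [7] for Newton's method on positive polynomial systems. An averaged Jacobian is used in [3, Lemma 3.11] to exclude finite termination. The point of (2.4) is that strictness requires only the *outer* bracket to be proper, so the inner one may be $\{y^*\}$.

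## 3. STRICT IMPROVEMENT AFTER FUNCTIONAL ELIMINATION

For $z\in\mathbb R^n$, let $\bar z:=(z_2,\dots,z_n)$, and let $\bar I^0:=\langle\overline{x^0},\overline{y^0}\rangle$. As in [3], the implicit function defined by the first equation is assumed to cover the starting interval. That is, $g$ is continuously differentiable on an open set $V\supset\bar I^0$, the point $G(w):=(g(w),w)\in D$ is a zero of $f_1$ for each $w\in V$, and every zero of $f_1$ in $I^0$ has this form. The reduced map $\bar F:V\to\mathbb R^{n-1}$ is defined by
$$F(G(w))=(0,\bar Fw). \tag{3.1}$$

Let $x_N^k,y_N^k$ be the iterates of (2.3) starting from $x^0,y^0$. Let $p_N^k,q_N^k$ be those obtained with $\bar F$ in place of $F$, starting from $\overline{x^0},\overline{y^0}$. The discrete iterates $x^k,y^k$ and $p^k,q^k$ have the same starting points. For them, the Jacobian in the step from $k$ to $k+1$ is replaced by $J(y^k,h_k)$ and $\bar J(q^k,h_k)$, respectively. Here
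$$[J(y,h)]_{ij}:=\frac{f_i(y+he^j)-f_i(y)}h=\int_0^1\partial_jf_i(y+the^j)\,dt, \tag{3.2}$$
$e^j$ is the $j$th coordinate vector, and $\bar J$ is formed from $\bar F$ in the same way.

For a bracket, set $P\langle x,y\rangle:=\langle G(\bar x),G(\bar y)\rangle$. A map will be called *nowhere constant* on an interval if it is not constant on any nonempty open subset of it.

**LEMMA 3.1.**

(i) *If $I$ is a bracket, then $PI$ is a bracket contained in $I$.*

(ii) *If $G(w)\in I^0$, then $\bar F'(w)$ is nonsingular and*
$$\bar F'(w)^{-1}r=\overline{F'(G(w))^{-1}(0,r)},\qquad r\in\mathbb R^{n-1}.$$

(iii) *Suppose that $\bar F'$ is nowhere constant on $\bar I^0$, or that $F'$ is nowhere constant on $I^0$. If $a<b$ in $I^0$ and $f_1(a)=0$, then $F'(a)\ne F'(b)$.*

PROOF. On $I^0$, each $f_i$ is strictly increasing in the $i$th variable and nonincreasing in the others.

(i) Let $I=\langle x,y\rangle$. We have $f_1(y_1^*,\bar y)\le f_1(y^*)=0\le f_1(y)$, so the intermediate value theorem gives $y^*\le G(\bar y)\le y$. Lowering the first coordinate does not decrease $f_2,\dots,f_n$, whence $F(G(\bar y))\ge0$. Reversing the inequalities gives $x\le G(\bar x)\le y^*$ and $F(G(\bar x))\le0$.

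(ii) Differentiation of (3.1) in a direction $d$ gives $G'(w)d=F'(G(w))^{-1}(0,\bar F'(w)d)$. The last $n-1$ coordinates of the left side form the vector $d$. The stated map is therefore a left inverse of the square matrix $\bar F'(w)$.

(iii) If $F'(a)=F'(b)$, then by isotonicity $F'$ is constant on $\langle a,b\rangle$, which has interior points. For all $w>\bar a$ close enough to $\bar a$, we have $w<\bar b$ and $f_1(a_1,w)\le0<f_1(b_1,w)$, so that $G(w)\in\langle a,b\rangle$. By (ii), $\bar F'$ is constant on this open set of points $w$. This contradicts either hypothesis. ∎

**THEOREM 3.2** (Milaszewicz [3, Theorem 3.12 and Remark 3.13]). *In addition to the standing hypotheses, suppose that $F'(G(\overline{y^0}))\ne F'(y^0)$ and $\overline{x^0}\ne\overline{y^*}$. Suppose also that $\bar F'$ is nowhere constant on $\bar I^0$, or that $F'$ is nowhere constant on $I^0$. Then*
$$x_N^k<G(p_N^k)<y^*<G(q_N^k)<y_N^k,\qquad k=1,2,\dots. \tag{3.3}$$
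*Moreover, for each $k$ there is $\epsilon>0$ such that, whenever $0<h_0,\dots,h_k\le\epsilon$, the discrete iterates up to index $k+1$ are well defined and*
$$x^m<G(p^m)<y^*<G(q^m)<y^m,\qquad 1\le m\le k+1. \tag{3.4}$$

Each of these chains appears in [3] as two, one for the last $n-1$ coordinates and one for the eliminated coordinate.

PROOF. Define
$$I^{k+1}:=NI^k,\qquad R^0:=PI^0,\qquad R^{k+1}:=PNR^k.$$
These are brackets by Lemmas 2.2(i) and 3.1(i), and $I^k=\langle x_N^k,y_N^k\rangle$. By (3.1) and Lemma 3.1(ii), the last $n-1$ coordinates of the step $R^k\mapsto NR^k$ perform the reduced N-F step. Hence the reduced iterates are well defined, and $R^k=\langle G(p_N^k),G(q_N^k)\rangle$. We prove by induction that
$$R^k\subset I^k,\qquad R^k\text{ is proper},\qquad F'(G(q_N^k))\ne F'(y_N^k). \tag{3.5}$$

For $k=0$, only properness remains to be checked. Since $y^*\le G(\overline{y^0})\le y^0$ and $G(\overline{y^0})\ne y^0$, we have $y^0\ne y^*$. Lemma 2.1 gives $\overline{y^0}\ne\overline{y^*}$, while $\overline{x^0}\ne\overline{y^*}$ by hypothesis. Thus $R^0$ is proper.

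Assume (3.5). By Lemma 2.1, $y^*\in\operatorname{int}R^k$. Consequently $I^k$ is proper too, and $F'(y^*)\ne F'(G(q_N^k))$ by Lemma 3.1(iii). Lemma 2.2(ii) therefore applies to both inclusions in $\{y^*\}\subset R^k\subset I^k$, and yields
$$y^*\in\operatorname{int}NR^k,\qquad NR^k\subset\operatorname{int}I^{k+1}.$$
Now $P$ does not enlarge a bracket, and it leaves the last $n-1$ coordinates of the endpoints unchanged. So $R^{k+1}$ lies in $\operatorname{int}I^{k+1}$ and is proper. By Lemma 2.1, this is (3.3) for $k+1$. In particular $G(q_N^{k+1})<y_N^{k+1}$, and Lemma 3.1(iii) completes (3.5) for $k+1$.

For (3.4), note that the integral in (3.2) extends $J$, jointly continuously, to $h=0$, with $J(y,0)=F'(y)$. The same holds for $\bar J$. The sets $D$ and $V$ are open, and the Jacobians inverted in the exact iterations are nonsingular. By induction, the discrete iterates up to index $k+1$ are therefore defined and continuous as functions of $(h_0,\dots,h_k)$ near the origin, where they equal the exact iterates. Since $G$ is continuous, the finitely many strict inequalities (3.3) with indices $1,\dots,k+1$ persist near the origin. ∎

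**REMARK 3.3.** The identity in Lemma 3.1(ii) occurs in [2], as reported in [3]. The comparison of the Newton steps from $G(q_N^k)$ and from $y_N^k$ occurs in [3, Theorem 3.7], and the closing continuity argument is that of [3, Theorem 3.9]. Reading the reduced iteration as a full Newton step followed by a solution of the eliminated equation is customary in nonlinear elimination [8].

## 4. AN EXAMPLE

The proof of [3, Theorem 3.12] infers that $F'$ is nowhere constant from the corresponding property of $\bar F'$. To see that this can fail, define $F$ on $D:=\{y\in\mathbb R^2:y_1<7/2\}$ by
$$f_1:=y_1-y_2,\qquad f_2:=8y_2-7y_1+\max(y_1,0)^2-2,$$
and take $x^0:=(-\tfrac14,0)$ and $y^0:=(3,2)$. Then $Fx^0=(-\tfrac14,-\tfrac14)$, $Fy^0=(1,2)$ and $y^*=(1,1)$. The Jacobian
$$F'(y)=\begin{pmatrix}1&-1\\2\max(y_1,0)-7&8\end{pmatrix}$$
is isotone and Lipschitz continuous, and it is an irreducible nonsingular M-matrix on $D$.

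Here $g(w)=w$, and $\bar Fw=w^2+w-2$ on $\bar I^0=[0,2]$, so $\bar F'$ is nowhere constant there. Also $F'(2,2)\ne F'(3,2)$ and $\overline{x^0}\ne\overline{y^*}$. Yet $F'$ is constant on the part of $I^0$ where $y_1<0$. The proof above is unaffected, because Lemma 3.1(iii) concerns only intervals whose lower endpoint is a zero of $f_1$. For $k=1$, both coordinates of (3.3) read
$$\frac1{14}<\frac25<1<\frac65<\frac{11}7.$$

**FINAL REMARKS.** The proof does not need to establish that $\bar F'$ is isotone, irreducible or an M-matrix, and it never applies the monotone Newton theorem to the reduced system. It also dispenses with the strict isotonicity of $g$, the strict comparison of inverse matrices, a separate argument against finite termination, and the Lipschitz condition assumed in [3].

According to [3, Remark 3.13], a different proof for the case of a nowhere constant $F'$ is given in [5]; that hypothesis excludes the example above. The texts of [2] and [5] were not available to me, so my comparison with them rests on their description in [3].
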